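\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\operatorname{{\mathbb E}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Local Markov Chains on Contingency Tables\\ with Polynomial Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The random transpositions chain on contingency tables has polynomial eigenfunctions, and its stationary distribution is Fisher-Yates. This paper asks whether any other distribution has such a chain. Let $m$ be the number of observations minus the largest row sum and the largest column sum. If a Markov chain does not raise the degree of polynomials, and changes at most $m/24$ observations in a step, then the Fisher-Yates distribution is stationary for it. This holds for all margins and does not assume reversibility. The bound is correct up to constants: with at least two rows and two columns, there is always a counterexample changing at most $2\max(m,0)+2$ observations. More is true if the chain changes at most $R$ observations, and $m$ and all margins are at least $4R$: it must then commute with random transpositions. Under these conditions, with at least three rows and three columns, the degree preserving swap chains are listed explicitly.
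\end{abstract}

\section{Introduction}

A contingency table summarizes $n$ observations, or \emph{records}, each carrying a row label and a column label. Fix partitions $\lambda = (\lambda_1 \ge \dots \ge \lambda_I)$ and $\mu = (\mu_1 \ge \dots \ge \mu_J)$ of $n$, with $I, J \ge 2$, and write $\T = \T_{\lambda,\mu}$ for the non-negative integer matrices with these row and column sums. When the two labels are independent, the law of the table given its margins is the \emph{Fisher-Yates} distribution
\[
\pi(T) = \frac{\prod_i \lambda_i! \prod_j \mu_j!}{n! \prod_{i,j} T_{ij}!}, \qquad T \in \T.
\]

Simper \cite{simper} studied the \emph{random transpositions} chain $P$ on $\T$, which draws two records independently and uniformly and exchanges their column labels. It is reversible for $\pi$, and its eigenfunctions are orthogonal polynomials in the entries of the table. Polynomial eigenfunctions give closed equations for moments, and they lead to bounds on the mixing time.

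Other distributions on $\T$ are also used in statistics, above all the uniform distribution \cite{DE}. For $2 \times 2$ tables many of them can be treated in the same way. The Hahn weights form a two-parameter family which includes the uniform distribution, and each is stationary for a birth and death chain with polynomial eigenfunctions. It is natural to look for a similar family on larger tables. Which distributions on $\T$ are stationary for a chain that takes small steps and has polynomial eigenfunctions?

This paper shows that the answer is governed by one number, the \emph{slack}
\[
m = n - \lambda_1 - \mu_1.
\]
Every $2 \times 2$ table has $m \le 0$, and whenever $m \le 0$ there is a continuous family of such distributions. When $m$ is large compared with the size of a step, Fisher-Yates is the only one. The rest of this section gives the definitions, states the results, and describes earlier work.

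\subsection{Degree and Range}

Let $\Pol_d$ be the space of functions on $\T$ which can be written as polynomials of total degree at most $d$ in the entries. A matrix $K$ indexed by $\T$ acts on functions by $Kf(T) = \sum_{T'} K(T,T') f(T')$.

\begin{definition}
The matrix $K$ \emph{preserves degree} if $K \Pol_d \subseteq \Pol_d$ for every $d$. For a positive integer $R$, it has \emph{range} $R$ if $K(T,T') = 0$ whenever $\frac12 \sum_{i,j} |T_{ij} - T'_{ij}| > R$.
\end{definition}

Suppose $K$ is reversible for a positive distribution $\nu$. Then $K$ preserves degree exactly when it preserves the orthogonal complement of $\Pol_{d-1}$ in $\Pol_d$ for each $d$. This is the same as having an eigenbasis of orthogonal polynomials for $\nu$. The definition above has the advantage that it does not mention $\nu$.

Range $R$ means that a step changes at most $R$ records. Let $e_{ij}$ be the matrix with a single $1$ in cell $(i,j)$. The moves allowed at range $2$ are the \emph{swaps}
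\[
s(ij,kl) = e_{il} + e_{kj} - e_{ij} - e_{kl}, \qquad i \neq k, \; j \ne l.
\]
The chain $P$ makes this swap with probability $2T_{ij}T_{kl}/n^2$.

\begin{example}
For any distribution $\nu$, the chain $K(T,T') = \nu(T')$ sends every function to a constant, so it preserves degree. Some limit on the range is therefore needed to say anything about $\nu$.
\end{example}

\subsection{Main Results}

The first theorem determines, up to constants, the range at which a distribution other than Fisher-Yates becomes possible. Nothing is assumed about the form of the transition probabilities.

\begin{theorem} \label{thm: main}
Let $\lambda, \mu$ be any partitions of $n$ with at least two parts each, and let $m = n - \lambda_1 - \mu_1$.
\begin{enumerate}[(a)]
\item If a Markov chain $K$ on $\T_{\lambda,\mu}$ preserves degree and has range $R \le m/24$, then $\pi K = \pi$.
\item There is an irreducible Markov chain on $\T_{\lambda,\mu}$ of range $2\max(m,0) + 2$ which preserves degree and whose stationary distribution is not $\pi$. If $m \le 0$, it can be chosen reversible.
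\end{enumerate}
\end{theorem}

\begin{example}
For $\lambda = \mu = (1, \dots, 1)$, tables are permutation matrices and $m = n-2$. A degree preserving shuffle which moves at most $(n-2)/24$ cards at a time must fix the uniform distribution on $S_n$, even if it looks at the whole deck before choosing its move.
\end{example}

When no margin is small, the chains themselves can be described. A permutation $\sigma \in S_n$ gives a table, by cutting its permutation matrix into blocks according to $\lambda$ and $\mu$ and counting the ones in each block. This identifies $\T$ with the double cosets $S_\lambda \backslash S_n / S_\mu$, and it carries the uniform distribution to $\pi$ \cite{simper}. For a partition $\rho$ of $n$, let $V_\rho$ be the space of functions on $\T$ whose lifts to $S_n$ are combinations of matrix coefficients of the irreducible representation $\rho$. These spaces decompose $\ell^2(\pi)$ orthogonally, and $P$ is a scalar on each of them. For $\alpha, \beta \in S_n$, the \emph{two-sided shuffle} $K_{\alpha,\beta}$ picks $\sigma$ uniformly from the double coset of the current table and moves to the table of $\alpha\sigma\beta$.

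\begin{theorem} \label{thm: structure}
Suppose $\min(\lambda_I, \mu_J, m) \ge 4R$. For a real matrix $K$ of range $R$ on $\T_{\lambda,\mu}$, the following are equivalent.
\begin{enumerate}[(a)]
\item $K$ preserves degree.
\item $K V_\rho \subseteq V_\rho$ for every $\rho$.
\item $K$ is a linear combination of two-sided shuffles.
\end{enumerate}
When these hold, $KP = PK$.
\end{theorem}

For swap chains the description is explicit.

\begin{theorem} \label{thm: swap}
Suppose $I, J \ge 3$ and $\min(\lambda_I, \mu_J, m) \ge 8$. A Markov chain $K$ of range $2$ preserves degree if and only if
\[
K\big(T, T + s(ij,kl)\big) = (a_{ik} + b_{jl}) \, T_{ij} T_{kl}
\]
for some constants $a_{ik} = a_{ki} \ge 0$ and $b_{jl} = b_{lj} \ge 0$. Every such chain is reversible for $\pi$.
\end{theorem}

\begin{example}
Consider two of the datasets in Section 5.1 of \cite{simper}. The table of hair and eye colors has $m = 86$ and smallest margin $64$, so Theorem \ref{thm: structure} applies up to range $16$. The table of birth and death months has margins as small as $3$, but $m = 57$, so Theorem \ref{thm: main}(a) applies to all swap chains on it.
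\end{example}

\subsection{Related Work}

The closest result is Theorem 1.6(c) of \cite{simper}, that $P$ has polynomial eigenfunctions; the theorems above are converses to it. The chain $P$ is an instance of the double coset chains of \cite{DRS}. Khare and Zhou \cite{KZ} use preservation of degree to diagonalize many multivariate chains. The graded ring attached to the spaces $\Pol_d$ was determined by Oh and Rhoades \cite{OR}.

The problem of finding all operators with orthogonal polynomial eigenfunctions goes back to Bochner \cite{bochner} for second order differential operators, to O.~E.~Lancaster \cite{lancaster} for difference operators, and to Krall \cite{krall} for higher order. In one variable, raising the order produces many new weights. Dur\'an and de la Iglesia \cite{DI} construct such families from the Hahn weights. In contrast, Theorem \ref{thm: main} shows that on tables with large slack, longer steps give no new stationary distribution until their size is comparable to $m$.

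In several variables, Iliev and Xu \cite{IX} classify, under mild assumptions, the second order difference operators whose eigenvalues depend only on the total degree. Bakry, Orevkov and Zani \cite{BOZ} study the corresponding problem for diffusions, and Redig and Sau \cite{RS} characterize the particle systems with a factorized self-duality within a class having one-particle jumps. These results concern second order operators. We know of no earlier classification on $\T_{\lambda,\mu}$ for general $I$ and $J$, or for steps of arbitrary size.

Some ideas below have familiar sources. Reading off the coefficients of an operator from its action on polynomials is the first step in \cite{bochner}. The principle that boundary conditions force divisibility is central in \cite{BOZ}. The row and column operators of Section \ref{sec: moving} are the polarization operators of invariant theory \cite{howe}, and the torus action in Lemma \ref{lem: symbol} is an elementary case of the invariant collective motion studied by Knop \cite{knop}.

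\subsection{Outline}

Section \ref{sec: background} collects identities for the Fisher-Yates distribution and for operators which move records. Section \ref{sec: normal} shows that a degree preserving chain of small range has polynomial transition probabilities of a special form. Section \ref{sec: stationary} proves Theorem \ref{thm: main}, by a reduction to one variable. Section \ref{sec: eigen} proves Theorems \ref{thm: structure} and \ref{thm: swap}. Section \ref{sec: future} lists open questions.

\section{Background} \label{sec: background}

This section fixes notation and records the standard facts which are used later. The margins of auxiliary tables may contain zeros and need not be ordered.

\subsection{Falling Factorials}

Write $[t]_d = t(t-1)\cdots(t-d+1)$. For a matrix $T$ and a non-negative integer matrix $v$ of the same size, put
\[
[T]_v = \prod_{i,j} [T_{ij}]_{v_{ij}}, \qquad v! = \prod_{i,j} v_{ij}!, \qquad |v| = \sum_{i,j} v_{ij}.
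\]
Powers $T^v$ and binomial coefficients are also products over cells, and inequalities between matrices are entrywise. An integer matrix is split into its positive and negative parts as $z = z^+ - z^-$. The functions $[T]_v$ with $|v| \le d$ span $\Pol_d$. With the convention that $1/T! = 0$ if $T$ has a negative entry, every integer matrix $T$ satisfies
\begin{equation} \label{eqn: falling}
\frac{[T]_v}{T!} = \frac{1}{(T-v)!}.
\end{equation}

For non-negative integer matrices $v, w$, define the operator which removes the records $v$ and inserts the records $w$:
\[
L_{v,w} f(T) = [T]_v \, f(T - v + w).
\]
At a table $T$ the coefficient vanishes unless $T \ge v$. So if $v$ and $w$ have the same margins, $L_{v,w}$ acts on functions on $\T$. In that case \eqref{eqn: falling} gives
\[
\sum_{T} \frac{g(T) \, L_{v,w}f(T)}{T!} = \sum_{U} \frac{g(U+v) f(U+w)}{U!},
\]
where $U$ runs over tables with the margins of $T - v$. Hence the adjoint in $\ell^2(\pi)$ is
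\begin{equation} \label{eqn: adjoint}
L_{v,w}^* = L_{w,v}.
\end{equation}
Finally, Vandermonde's identity gives
\begin{equation} \label{eqn: vandermonde}
[T]_v \, [T - v + w]_u = \sum_{0 \le t \le \min(u,w)} \binom{u}{t} [w]_t \, [T]_{v+u-t}.
\end{equation}
Thus $L_{v,w}L_{u,u'}$ is a combination of the operators $L_{v+u-t,\,w-t+u'}$.

\subsection{Collapsed Tables}

A set $\mathcal{I}$ of rows and a set $\mathcal{J}$ of columns cut any $I \times J$ matrix $v$ into four blocks. Let $\bar v$ be the $2 \times 2$ matrix of block sums, with the sum over $\mathcal{I} \times \mathcal{J}$ at the top left.

\begin{lemma} \label{lem: collapse}
Under $\pi$, the table $\bar T$ has the Fisher-Yates distribution for its margins. For each $v$ there is a constant $\kappa_v \ge 0$ with
\[
\E_\pi\big[ [T]_v \mid \bar T \big] = \kappa_v \, [\bar T]_{\bar v}.
\]
\end{lemma}

\begin{proof}
If $T$ is the table of a uniform permutation, then $\bar T$ is the table of the same permutation for coarser blocks. This proves the first statement. It says that, for any fixed margins, the sum of $1/U!$ over the tables $U$ with a given collapse $\bar U$ is a constant multiple of $1/\bar U!$. Apply this to the margins of $T$ and to those of $T - v$, and use \eqref{eqn: falling}. If a margin of $T - v$ is negative, take $\kappa_v = 0$.
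\end{proof}

\subsection{Moving Records} \label{sec: moving}

For $i \ne k$ and $j \ne l$, define
\[
\widehat A_{ik} f(T) = \sum_{j} T_{kj} \, f(T - e_{kj} + e_{ij}), \qquad
\widehat B_{jl} f(T) = \sum_{i} T_{ij} \, f(T - e_{ij} + e_{il}).
\]
The first moves a record from row $k$ to row $i$, and the second moves a record from column $j$ to column $l$. Each takes functions on the matrices with one set of margins to functions on the matrices with another. Neither raises degree. Indeed, if $f$ is a polynomial and row $k$ of $T$ has sum $\lambda_k$, then
\begin{equation} \label{eqn: rowmove}
\widehat A_{ik} f(T) = \lambda_k f(T) + \sum_j T_{kj} \big( f(T - e_{kj} + e_{ij}) - f(T) \big),
\end{equation}
and each difference has lower degree than $f$. Columns are treated in the same way.

The next lemma is the easy part of Theorem \ref{thm: structure}.

\begin{lemma} \label{lem: easy}
For any margins and any range, conditions (b) and (c) of Theorem \ref{thm: structure} are equivalent, and they imply (a).
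\end{lemma}

\begin{proof}
Let $\Pi$ be the operator on functions on $S_n$ which averages over double cosets. A two-sided shuffle is a two-sided translation followed by $\Pi$. Both preserve the span of the matrix coefficients of each $\rho$, so (c) implies (b). These spans are inequivalent, absolutely irreducible representations of $S_n \times S_n$. Any operator which preserves all of them is therefore a combination of two-sided translations. Under (b) this applies to $K\Pi$, which gives (c).

The function $[T]_v$, evaluated at the table of $\alpha\sigma\beta$, is a sum of indicators that $\sigma$ takes prescribed distinct values at $|v|$ prescribed points. The average of such an indicator over the double coset of $T$ is a constant multiple of $[T]_{v'}$, where $v'$ records the cells of the $|v|$ prescribed pairs. So (c) implies (a).
\end{proof}

\section{Transition Probabilities} \label{sec: normal}

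From now on $D = 4R$. The aim of this section is the following normal form.

\begin{proposition} \label{prop: normal}
Suppose $m \ge D$, and $K$ has range $R$ and preserves degree. Then
\[
K = \sum_{v,w} c_{v,w} L_{v,w}
\]
for some constants $c_{v,w}$, where $v$ and $w$ have the same margins, $|v| \le D$, and $|(w-v)^-| \le R$.
\end{proposition}

For an integer matrix $z$ with zero margins, put $r_z(T) = K(T, T+z)$. This is taken to be zero if $T + z \notin \T$.

\begin{lemma} \label{lem: rates}
Suppose $K$ has range $R$ and preserves degree. If $\phi$ is a polynomial of degree at most $d$, then $\sum_z \phi(z) r_z \in \Pol_d$. Each $r_z$ lies in $\Pol_D$.
\end{lemma}

\begin{proof}
Expand $\phi(T' - T) = \sum_v T^v g_v(T')$, where $|v| + \deg g_v \le d$. Then
\[
\sum_z \phi(z) r_z(T) = \sum_v T^v \, Kg_v(T),
\]
which lies in $\Pol_d$.

For the second statement, it suffices to show that every function on the set $\mathcal{B}$ of integer matrices with $\sum |z_{ij}| \le 2R$ is given by a polynomial of degree at most $4R$. One can then take $\phi$ to be the indicator of a single $z$. List the integers as $0, 1, -1, 2, -2, \dots$, and let $N_k(t)$ be the product of $t - k'$ over the integers $k'$ listed before $k$. It has degree at most $2|k|$. For $z \in \mathcal{B}$, the polynomial $y \mapsto \prod_{i,j} N_{z_{ij}}(y_{ij})$ has degree at most $4R$ and is non-zero at $z$. It vanishes at $y \in \mathcal{B}$ if some $y_{ij}$ is listed before $z_{ij}$. By triangularity, these polynomials form a basis for the functions on $\mathcal{B}$.
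\end{proof}

A chain cannot remove a record from an empty cell, so $r_z$ vanishes on part of the boundary of $\T$. The next lemma turns this into divisibility. It is here that the slack enters.

\begin{lemma} \label{lem: divide}
Consider any margins with $n - \max_i \lambda_i - \max_j \mu_j \ge d$. If $r \in \Pol_d$ vanishes at every table with $T_{ij} = 0$, then $r = T_{ij} \, p$ for some $p \in \Pol_{d-1}$. Here $\Pol_{-1} = 0$.
\end{lemma}

\begin{proof}
Let $U$ be the part of $T$ outside row $i$ and column $j$, and put $h = n - \lambda_i - \mu_j \ge d$. Every entry of $T$ is an affine function of $U$, and $S := |U| = T_{ij} + h$. Write $r = \sum_{k=0}^d r^{(k)}$, where $r^{(k)}$ is a combination of the functions $[U]_v$ with $|v| = k$.

Given $T \in \T$, keep a uniformly chosen set of $h$ of the $S$ records in $U$. Swap each of the other $T_{ij}$ records of $U$ with a different record in cell $(i,j)$. The result is a table $T' \in \T$ with $T'_{ij} = 0$, so $r(T') = 0$. Any $k$ given records of $U$ are all kept with probability $[h]_k/[S]_k$. Therefore
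\[
0 = [S]_d \, \E[r(T')] = \sum_{k=0}^d r^{(k)}(T) \, [h]_k \, [S-k]_{d-k}.
\]
Since $[h]_d = [h]_k [h-k]_{d-k}$, it follows that on $\T$
\[
[h]_d \, r = \sum_{k=0}^d r^{(k)} \, [h]_k \, \big( [h-k]_{d-k} - [S-k]_{d-k} \big).
\]
The last factor is $S - h = T_{ij}$ times a polynomial of degree at most $d-k-1$. Also $[h]_d \ne 0$, because $h \ge d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: normal}]
We claim that if the slack is at least $d$, and $r \in \Pol_d$ vanishes unless $T \ge u$, then $r$ is a combination of the functions $[T]_v$ with $v \ge u$ and $|v| \le d$. This is clear if $u = 0$ or $r = 0$. Otherwise choose a cell with $u_{ij} > 0$. By Lemma \ref{lem: divide}, $r(T) = T_{ij} \, p(T - e_{ij})$ with $\deg p \le d - 1$. On the tables $U$ with the margins of $T - e_{ij}$, the function $p$ vanishes unless $U \ge u - e_{ij}$. These margins have slack at least $d-1$, so the claim follows by induction on $|u|$.

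Apply the claim to $r_z \in \Pol_D$ with $u = z^-$. Each resulting term $[T]_v f(T+z)$ equals $L_{v,w}f(T)$, with $w = v + z \ge 0$.
\end{proof}

\section{Stationary Distribution} \label{sec: stationary}

This section proves Theorem \ref{thm: main}. In the first two subsections, $K$ is a degree preserving chain of range $R$, the slack satisfies $m \ge 24R = 6D$, and $\nu = \pi K$. By Proposition \ref{prop: normal} and \eqref{eqn: adjoint},
\begin{equation} \label{eqn: density}
\frac{\nu(T)}{\pi(T)} = K^*1(T) = \sum_{v,w} c_{v,w} [T]_w \in \Pol_D.
\end{equation}
So it will be enough to compare the moments of $\nu$ and $\pi$ up to degree $D$.

\subsection{Reduction to $2 \times 2$ Tables}

Call a set of rows, or a set of columns, \emph{good} if its margins add up to a number in $[2D, n - 2D]$.

\begin{lemma} \label{lem: key}
Let $\mathcal{I}, \mathcal{J}$ be good sets of rows and columns, and let $x = \sum_{i \in \mathcal{I}, j \in \mathcal{J}} T_{ij}$. For each non-negative integer matrix $u$ with $|u| < D$, there is a constant $\theta$ such that
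\[
\E_\nu\big[ [T]_u \, g(x) \big] = \theta \, \E_\pi\big[ [T]_u \, g(x) \big] \qquad \text{for all polynomials } g.
\]
\end{lemma}

\begin{remark}
The proof writes the ratio of the two weighted laws of $x$ as a polynomial $H$. It then studies $H$ far outside the range of $x$, where preservation of degree forces it to stay bounded.
\end{remark}

\begin{proof}
We may assume that $[T]_u$ is not identically zero on $\T$, so that $\kappa_u > 0$. Let $a$ and $b$ be the totals of $\mathcal{I}$ and $\mathcal{J}$. The collapsed table is
\[
\bar T = \tau(x) := \begin{pmatrix} x & a - x \\ b - x & n - a - b + x \end{pmatrix}.
\]
All four of its margins are at least $2D$, so $x$ takes more than $2D$ values.

\medskip
\noindent\textbf{Step 1: An operator in one variable.} Put $f(T) = [T]_u \, g(x)$. If $v$ and $w$ have the same margins, then $\bar w - \bar v = \tau(x+k) - \tau(x)$ for an integer $k$. By \eqref{eqn: vandermonde}, $L_{v,w}f$ is a combination of the functions $[T]_{v+u-t} \, g(x+k)$ with $0 \le t \le \min(u,w)$. Proposition \ref{prop: normal} and Lemma \ref{lem: collapse} now give
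\begin{equation} \label{eqn: onevar}
\E_\pi[Kf \mid x] = \sum_{(\xi, \eta, k)} c_{\xi,\eta,k} \, [\tau(x)]_\xi \, g(x+k) =: \sum_k q_k(x) \, g(x+k).
\end{equation}
The sum is finite and its coefficients do not depend on $g$. Here $\xi$ and $\eta$ are the collapses of $v+u-t$ and $w-t$. They are non-negative integer matrices with $|\xi| < 2D$ and
\begin{equation} \label{eqn: shift}
\tau(x) - \xi = \tau(x+k) - \bar u - \eta.
\end{equation}
In particular, the polynomials $q_k$ have degree less than $2D$.

If $g$ has degree $\ell$, then $Kf \in \Pol_{|u| + \ell}$. By Lemma \ref{lem: collapse}, the function \eqref{eqn: onevar} then agrees with a polynomial of degree at most $|u| + \ell$ at every value of $x$. Expanding $k^\ell = ((x+k) - x)^\ell$ shows that the same is true of $\sum_k k^\ell q_k(x)$. Hence, as polynomials,
\begin{equation} \label{eqn: moments}
\deg \sum_k k^\ell q_k \le |u| + \ell, \qquad \ell \ge 0.
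\end{equation}
Indeed, this is automatic if $|u| + \ell \ge 2D$. Otherwise we are comparing two polynomials of degree less than $2D$ which agree at more than $2D$ points.

\medskip
\noindent\textbf{Step 2: The polynomial $H$.} The law of $x$ under $\pi$ is $C/\tau(x)!$ for a constant $C$. By \eqref{eqn: falling} and \eqref{eqn: shift}, with $y = x + k$,
\[
\frac{[\tau(x)]_\xi}{\tau(x)!} = \frac{[\tau(y) - \bar u]_\eta}{(\tau(y) - \bar u)!}.
\]
Define $H(y) = \sum c_{\xi,\eta,k} \, [\tau(y) - \bar u]_\eta$. Taking expectations in \eqref{eqn: onevar}, and using Lemma \ref{lem: collapse} for $f$ itself,
\[
\E_\nu[f] = \E_\pi[Kf] = C \sum_{y} \frac{H(y) \, g(y)}{(\tau(y) - \bar u)!}, \qquad
\E_\pi[f] = C \kappa_u \sum_y \frac{g(y)}{(\tau(y) - \bar u)!}.
\]
It remains to prove that $H$ is constant.

\medskip
\noindent\textbf{Step 3: Behavior at infinity.} For a real $2 \times 2$ matrix $\tau$ with large positive diagonal entries and large negative off-diagonal entries, put
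\[
\Omega(\tau) = \frac{\Gamma(-\tau_{12}) \, \Gamma(-\tau_{21})}{\Gamma(\tau_{11}+1) \, \Gamma(\tau_{22}+1)}.
\]
This takes the place of $1/\tau!$, since $\Omega(\tau - \xi) = (-1)^{\xi_{12} + \xi_{21}} [\tau]_\xi \, \Omega(\tau)$. For large $y$,
\[
\omega(y) := \Omega(\tau(y)) = \frac{1}{[y]_{a+1} \, [y+n-a-b]_{n-a+1}}
\]
is a rational function of degree $-n-2$. Apply $\Omega$ to both sides of \eqref{eqn: shift}, with $x = y - k$. The two signs agree, because both off-diagonal entries of $\bar u + \eta - \xi$ equal $-k$. Thus
\[
[\tau(y-k)]_\xi \, \omega(y-k) = [\tau(y) - \bar u]_\eta \, [\tau(y)]_{\bar u} \, \omega(y).
\]
Multiplying by $c_{\xi,\eta,k}$ and summing gives
\begin{equation} \label{eqn: infinity}
\sum_k (q_k \omega)(y - k) = H(y) \, [\tau(y)]_{\bar u} \, \omega(y).
\end{equation}
Each derivative lowers the degree of a rational function by at least one. By Taylor's theorem, as $y \to \infty$ the left side of \eqref{eqn: infinity} is
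\[
\sum_{\ell < 2D} \frac{(-1)^\ell}{\ell!} \, \frac{d^\ell}{dy^\ell} \Big( \omega(y) \sum_k k^\ell q_k(y) \Big) + O(y^{-n-3}).
\]
By \eqref{eqn: moments}, this is $O(y^{|u| - n - 2})$. On the right side, $[\tau(y)]_{\bar u} \, \omega(y)$ has degree exactly $|u| - n - 2$. So the polynomial $H$ is bounded as $y \to \infty$, and it is constant.
\end{proof}

\subsection{Comparison of Moments}

\begin{proof}[Proof of Theorem \ref{thm: main}(a)]
First we check that each entry $T_{ij}$ is a linear combination of the block sums $x$ in Lemma \ref{lem: key}. Note that $n - \lambda_1 \ge 6D$. If $\lambda_i \ge 2D$, then $\{i\}$ is good. Otherwise, form $\mathcal{I}$ by adding rows other than $i$ until the total first reaches $2D$. The total of $\mathcal{I} \cup \{i\}$ is less than $4D + \lambda_1 \le n - 2D$, so both $\mathcal{I}$ and $\mathcal{I} \cup \{i\}$ are good. In either case the indicator of row $i$ is a combination of indicators of good sets. The same holds for column $j$, and multiplying the two combinations gives the claim.

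Next we show by induction that $\E_\nu$ and $\E_\pi$ agree on $\Pol_d$ for $d \le D$. This holds for $d = 0$. Suppose it holds for some $d < D$, and take $|u| = d$ with $[T]_u$ not identically zero. Choosing $g = 1$ in Lemma \ref{lem: key} shows that $\theta = 1$. Choosing $g(x) = x$ and taking linear combinations gives
\[
\E_\nu\big[ [T]_u T_{ij} \big] = \E_\pi\big[ [T]_u T_{ij} \big] \qquad \text{for all } i, j.
\]
Together with $\Pol_d$, these functions span $\Pol_{d+1}$.

By \eqref{eqn: density}, the function $f = \nu/\pi - 1$ lies in $\Pol_D$. Hence $\E_\pi[f^2] = \E_\nu[f] - \E_\pi[f] = 0$, and $\nu = \pi$.
\end{proof}

\subsection{Other Stationary Distributions}

\begin{proof}[Proof of Theorem \ref{thm: main}(b)]
Suppose first that $m \le 0$. The number of records outside the first row and column is $T_{11} + m \le T_{11}$. So the following chain $G$ is well defined. Choose one of the $n$ records uniformly. If it lies outside the first row and column, swap it with a record in cell $(1,1)$, and otherwise hold. Since
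\[
Gf(T) = f(T) + \frac1n \sum_{k, l \ge 2} T_{kl} \big( f(T + s(11,kl)) - f(T) \big),
\]
the chain $G$ preserves degree. So does $P$, by Lemma \ref{lem: easy}.

For $a > 0$, consider $(nP + 2aG)/(n+2a)$. It is irreducible and has range $2$. Its swap probabilities are proportional to those of $P$, with $T_{11}$ replaced by $T_{11} + a$. It therefore satisfies detailed balance for
\begin{equation} \label{eqn: family}
\nu_a(T) \propto \frac{1}{\Gamma(T_{11} + a + 1) \prod_{(i,j) \ne (1,1)} T_{ij}!}.
\end{equation}
The entry $T_{11}$ is not constant on $\T$, so $\nu_a \ne \pi$.

Now suppose $m > 0$. Choose row sums $\lambda'$ of total $n$ with $\lambda'_1 = \lambda_1 + m$, and $0 \le \lambda'_i \le \lambda_i$ for $i \ge 2$. The margins $\lambda', \mu$ have slack zero. Define a step of $K$ in three stages.
\begin{enumerate}
\item For each $i \ge 2$, move $\lambda_i - \lambda_i'$ uniformly chosen records from row $i$ to row $1$.
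\item Take one step of $G$ on $\T_{\lambda',\mu}$.
\item For each $i \ge 2$, move $\lambda_i - \lambda_i'$ uniformly chosen records from row $1$ to row $i$.
\end{enumerate}
This chain has range $2m+2$, and it preserves degree by \eqref{eqn: rowmove}. Start it from $\pi$. After the first stage, the mean of $T_{11}$ is $\lambda_1'\mu_1/n$. The second stage multiplies this mean by $1 - 1/n$, and the third multiplies it by $\lambda_1/\lambda_1'$. The result differs from $\lambda_1\mu_1/n$, so $\pi K \neq \pi$. The chain $(P+K)/2$ has all the required properties.
\end{proof}

\section{Eigenspaces} \label{sec: eigen}

This section proves Theorems \ref{thm: structure} and \ref{thm: swap}. The matrix $K$ is first extended to an operator on polynomials. Its leading term is then compared with those of the operators $\widehat A_{ik}$ and $\widehat B_{jl}$. By transposing, we may assume $I \le J$.

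\subsection{Extension to Polynomials}

Let $\A$ be the affine space of complex matrices with margins $\lambda, \mu$, and let $\A_0$ be the space of those with zero margins. Let $\mathcal{D}$ be the complex span of the operators $L_{v,w}$, where $v$ and $w$ have the same margins, acting on polynomial functions on $\A$. It is an algebra by \eqref{eqn: vandermonde}, and restriction to $\T$ respects products. Each $M \in \mathcal{D}$ has a unique expression as a finite sum
\[
Mf(T) = \sum_z r_z(T) f(T+z),
\]
where $r_z$ is a polynomial on $\A$ divisible by $[T]_{z^-}$.

Let $\mathcal{D}_0$ be the subalgebra of operators which do not raise the degree of any polynomial on $\A$. Then $M \in \mathcal{D}_0$ if and only if
\begin{equation} \label{eqn: criterion}
\deg \sum_z z^v r_z \le |v| \qquad \text{for all non-negative integer matrices } v.
\end{equation}
One direction is the expansion in the proof of Lemma \ref{lem: rates}, and the other is Taylor's formula.

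\begin{lemma} \label{lem: extend}
Suppose $\min(\lambda_I, \mu_J, m) \ge D$, and $K$ has range $R$ and preserves degree. Then the expression in Proposition \ref{prop: normal} defines an element of $\mathcal{D}_0$.
\end{lemma}

\begin{proof}
We first show that a non-zero polynomial $p$ on $\A$ of degree $d \le D$ cannot vanish on $\T$. The swaps span $\A_0$, so there are swaps $s_1, \dots, s_d$ along which the $d$-fold difference of $p$ is a non-zero constant. The matrix $u = s_1^- + \dots + s_d^-$ has all margins at most $d$, so some $T \in \T$ has $T \ge u$. The $d$-fold difference at this $T$ involves only points of $\T$, which proves the claim.

The coefficients $r_z$ have degree at most $D$, so \eqref{eqn: criterion} holds for $|v| \ge D$. For $|v| < D$, Lemma \ref{lem: rates} shows that $\sum_z z^v r_z$ agrees on $\T$ with a polynomial of degree at most $|v|$. By the claim, the two agree on $\A$.
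\end{proof}

\subsection{Leading Terms}

The \emph{order} of a non-zero $M \in \mathcal{D}$ is $\ord M = \max_z \deg r_z$. If the order is $d$, let $r_z^{\mathrm{top}}$ be the part of $r_z$ of degree $d$, a homogeneous polynomial on $\A_0$. The \emph{symbol} of $M$ is the function
\[
h_M(X,Y) = \sum_z r_z^{\mathrm{top}}(Y) \, X^z, \qquad (X,Y) \in \mathcal{M} := (\C \setminus \{0\})^{I \times J} \times \A_0.
\]
Translation does not change the top part of a polynomial, and $\mathcal{M}$ is irreducible. So under composition, orders add and symbols multiply.

Define a $J \times I$ matrix $W$ by $W_{ji} = Y_{ij}/X_{ij}$, and put
\[
A = XW, \qquad B = WX.
\]
The condition $Y \in \A_0$ says exactly that $A$ and $B$ have zero diagonals. The rule which defines symbols turns $\widehat A_{ik}$ into $A_{ik}$ and $\widehat B_{jl}$ into $B_{jl}$. Call a monomial in the off-diagonal entries of $A$ and $B$ \emph{balanced} if it is unchanged when $A$ and $B$ are conjugated by diagonal matrices. Equivalently, the corresponding product of the operators $\widehat A_{ik}, \widehat B_{jl}$ restores the margins.

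\begin{lemma} \label{lem: symbol}
Let $M \in \mathcal{D}_0$ have order $d$. There are homogeneous combinations $F$ and $F'$ of balanced monomials, of degrees $e$ and $e + d$ for some $e$, such that $F$ is not identically zero on $\mathcal{M}$ and $h_M F = F'$.
\end{lemma}

\begin{proof}
We use two properties of $h = h_M$. First, $r_z^{\mathrm{top}}$ is divisible by $Y^{z^-}$, which cancels the negative powers in $X^z$. So $h$ is given by a polynomial $\widetilde h(X,W)$. Since $|z^+| = |z^-|$, this polynomial is unchanged by $(X,W) \mapsto (cX, W/c)$.

Second, let $X_0$ have rank one and no zero entries. We claim that
\begin{equation} \label{eqn: bounded}
X = X_0 + O(t), \quad Y = O(1/t) \qquad \Longrightarrow \qquad h(X,Y) = O(1) \quad \text{as } t \to 0.
\end{equation}
We have $X_0^z = 1$, because $z$ has zero margins. Thus $X^z = \exp(\sum Q_{ij} z_{ij})$ for a matrix $Q = O(t)$ which does not depend on $z$. By \eqref{eqn: criterion}, $\sum_z z^v r_z^{\mathrm{top}} = 0$ for $|v| < d$. So the terms of degree less than $d$ in the exponential series cancel, leaving $h = O(t^d \|Y\|^d)$. This proves \eqref{eqn: bounded}.

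Let $\mathcal{M}^\circ \subseteq \mathcal{M}$ be the Zariski open set on which $A$ has distinct non-zero eigenvalues $\alpha_1, \dots, \alpha_I$ and, for each of its spectral projections $\Pi_a$, the rank one matrix $\Pi_a X$ has no zero entry. This set is not empty. To see this, let $p_1, \dots, p_I \in \C^I$ and $q_1, \dots, q_I \in \C^J$ be orthonormal vectors from the discrete Fourier bases, and let the $\alpha_a$ be the $I$th roots of unity. Put
\[
X = \sum_a c_a \, p_a q_a^*, \qquad W = \sum_a \frac{\alpha_a}{c_a} \, q_a p_a^*,
\]
with $c_1$ large and the other $c_a$ equal to $1$. Then $X$ has no zero entries. The matrices $A = \sum \alpha_a p_a p_a^*$ and $B = \sum \alpha_a q_a q_a^*$ have zero diagonals, and $\Pi_a X = c_a p_a q_a^*$.

Now fix any point of $\mathcal{M}^\circ$. For non-zero $s_1, \dots, s_I$, put $g = \sum_a s_a \Pi_a$. The pair $(gX, Wg^{-1})$ has the same $A$ and $B$ as $(X,W)$. The function
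\[
\Phi(s) = \widetilde h(gX, Wg^{-1})
\]
is a Laurent polynomial, homogeneous of degree zero. Fix $a$, put $s_a = 1/t$, and let $t \to 0$ with the other variables fixed. Then $tgX = \Pi_a X + O(t)$ and $Wg^{-1}/t = O(1/t)$. For small $t$ this pair gives a point of $\mathcal{M}$, and \eqref{eqn: bounded} shows that $\Phi$ stays bounded. So no monomial of $\Phi$ contains a positive power of $s_a$. This holds for every $a$, and each monomial has total degree zero. Hence $\Phi$ is constant.

Any two points $(X,W)$ and $(X',W')$ of $\mathcal{M}^\circ$ with the same $A$ and $B$ are related in this way. Indeed, $AX = XB$, so the rows of $\Pi_a X$ are left eigenvectors of $B$ for the eigenvalue $\alpha_a$. The same is true of $\Pi_a X'$. This eigenvalue of $B$ is simple, because $XW$ and $WX$ have the same non-zero spectrum. Thus $\Pi_a X' = s_a \Pi_a X$ with $s_a \ne 0$, and $X' = gX$. Since $X$ has rank $I$, the equation $W'X' = WX$ gives $W' = Wg^{-1}$.

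So $h$ is constant on the fibers of the map $(A,B)$ on $\mathcal{M}^\circ$. In other words, the projection $(A,B,h) \mapsto (A,B)$ is injective on the image of $\mathcal{M}^\circ$. A dominant, generically injective map of irreducible complex varieties is birational. Hence $hF = F'$ for polynomials $F, F'$ in the off-diagonal entries of $A$ and $B$, with $F$ not identically zero on $\mathcal{M}$.

Finally, rescaling the rows and columns of $X$, with $Y$ fixed, leaves $h$ unchanged and conjugates $A$ and $B$ by diagonal matrices. Rescaling $Y$ by $c$ multiplies $A$ and $B$ by $c$, and $h$ by $c^d$. By taking components under these two actions, we may assume that $F$ and $F'$ are homogeneous, with degrees differing by $d$, and that they transform by the same character under diagonal conjugation. Multiply both by a monomial in the off-diagonal entries which has the inverse character. No off-diagonal entry vanishes identically on $\mathcal{M}$, so $F$ remains non-zero.
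\end{proof}

\subsection{Commuting with Random Transpositions}

For $\gamma \in S_n$, define
\[
Z_\gamma = \sum L_{v,w}, \qquad v = \sum_{a=1}^n e_{i_a j_a}, \quad w = \sum_{a=1}^n e_{i_a j_{\gamma(a)}},
\]
where the sum is over all sequences of $n$ cells $(i_a, j_a)$. At a table with any margins, $Z_\gamma$ sums over the ordered lists of $n$ distinct records and permutes their column labels by $\gamma$. On $\T$, it is $n!$ times the chain induced by the conjugacy class of $\gamma$.

The operator $Z_\gamma$ commutes with each $\widehat A_{ik}$, because one acts only on column labels and the other only on row labels. Permuting the row labels by $\gamma^{-1}$ gives the same table as permuting the column labels by $\gamma$, so $Z_\gamma$ also commutes with each $\widehat B_{jl}$. These identities hold at all non-negative integer matrices, and hence they hold for the operators on polynomials.

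\begin{proof}[Proof of Theorem \ref{thm: structure}]
By Lemma \ref{lem: easy}, it remains to show that (a) implies (b). The projection onto $V_\rho$ is convolution with a class function, so it is a combination of the restrictions of the $Z_\gamma$. By Lemma \ref{lem: extend}, it is enough to prove that $Z = Z_\gamma$ commutes with every $M \in \mathcal{D}_0$.

Suppose not. Among the $M \in \mathcal{D}_0$ with $[Z,M] = ZM - MZ \neq 0$, the integer
\[
\delta(M) = \ord [Z,M] - \ord M
\]
is at most $\ord Z$. Choose $M$ to maximize it, and take $F, F'$ and $e$ from Lemma \ref{lem: symbol}. In each monomial of $F$ and $F'$, replace $A_{ik}$ by $\widehat A_{ik}$ and $B_{jl}$ by $\widehat B_{jl}$, in any order. The resulting operators $\widehat F$ and $\widehat F'$ lie in $\mathcal{D}$, since the monomials are balanced. They lie in $\mathcal{D}_0$ by \eqref{eqn: rowmove}, and they commute with $Z$. Their orders are $e$ and $e + \ord M$, and their symbols are $F$ and $F'$.

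Put $M' = M\widehat F - \widehat F' \in \mathcal{D}_0$. Then $[Z,M'] = [Z,M]\widehat F$ is non-zero and has order $\ord[Z,M] + e$. On the other hand the symbols of $M\widehat F$ and $\widehat F'$ cancel, so $\ord M' < \ord M + e$. Thus $\delta(M') > \delta(M)$, which is a contradiction.
\end{proof}

\begin{remark} \label{remark: short}
Unlike Theorem \ref{thm: main}(a), this theorem can fail when one margin is small, however large the slack. Take $3 \times 3$ tables with $\lambda_3 = 1$ and all other margins large. Let $\sigma$ run over the $3 \times 3$ permutation matrices, let $\iota$ be the identity, and let $\iota'$ be the matrix of $(1\,2)$. The operator
\[
M = \sum_\sigma \sgn(\sigma) \, (L_{\iota,\sigma} - L_{\iota',\sigma})
\]
has range $3$. If $f$ has degree $d$, then $g(U) = \sum_\sigma \sgn(\sigma) f(U + \sigma)$ has degree at most $d-2$, and
\begin{align*}
Mf(T) = {} & T_{33} (T_{11}T_{22} - T_{12}T_{21}) \, g(T - \iota) \\
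& + T_{33} T_{12}T_{21} \big( g(T - \iota) - g(T - \iota') \big).
\end{align*}
When $T_{33} \ne 0$, the $2 \times 2$ determinant here equals $\mu_2 T_{11} - \mu_1 T_{12}$. So $M$ preserves degree. By \eqref{eqn: adjoint}, however, $M^*$ sends $T_{11}$ to $\det T$. This function is not zero, and by \eqref{eqn: falling} it is orthogonal to $\Pol_1$. So $M^*$ does not preserve degree. By Lemma \ref{lem: easy}, $M^*$ does not preserve all the $V_\rho$, and neither does $M$.
\end{remark}

\subsection{Swap Chains}

\begin{proof}[Proof of Theorem \ref{thm: swap}]
Suppose $K$ preserves degree, and extend it by Lemma \ref{lem: extend}. Let $s = s(ij,kl)$. Then $r_s = T_{ij}T_{kl} \, p$ and $r_{-s} = T_{il}T_{kj} \, p'$ for polynomials $p, p'$ on $\A$. The only swaps which change both cell $(i,j)$ and cell $(k,l)$ are $\pm s$. Applying \eqref{eqn: criterion} to the monomials $z_{ij}z_{kl}$ and $z_{ij}^2z_{kl}$ gives
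\[
\deg (r_s + r_{-s}) \le 2, \qquad \deg (r_s - r_{-s}) \le 3.
\]
So $p$ and $p'$ are affine, and their linear parts $\ell, \ell'$ satisfy $Y_{ij}Y_{kl} \, \ell + Y_{il}Y_{kj} \, \ell' = 0$ on $\A_0$. These four entries of $Y$ are linearly independent on $\A_0$, because $I, J \ge 3$. Hence $\ell = \ell' = 0$, and $r_s = c(ij,kl) \, T_{ij}T_{kl}$ for a constant $c(ij,kl) \ge 0$.

For a chain with transition probabilities of this form, \eqref{eqn: criterion} is automatic except when $|v| = 1$. For $v = e_{ij}$, it says that on $\A_0$
\begin{equation} \label{eqn: drift}
\sum_{k \ne i, \, l \ne j} \big( c(il,kj) \, Y_{il}Y_{kj} - c(ij,kl) \, Y_{ij}Y_{kl} \big) = 0.
\end{equation}
Taking $Y = s(ij,kl)$ gives $c(il,kj) = c(ij,kl)$, which is detailed balance for $\pi$. It also shows that $c$ depends only on the unordered pairs $\{i,k\}$ and $\{j,l\}$. Taking $Y = s(ij,kl) + s(ij,k'l')$, with $k \neq k'$ and $l \neq l'$, gives
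\[
c(ij,kl) + c(ij,k'l') = c(ij,kl') + c(ij,k'l).
\]
So the mixed differences of $c$ vanish between overlapping pairs of rows and overlapping pairs of columns. Any two pairs are joined by a sequence of overlapping pairs. Therefore all mixed differences vanish, and $c(ij,kl) = a_{ik} + b_{jl}$. After moving a constant from $a$ to $b$, the smallest $a_{ik}$ is zero, and then every $b_{jl} \ge 0$.

Conversely, suppose $c(ij,kl) = a_{ik} + b_{jl}$. On $\A_0$, the sum of $Y_{il}Y_{kj} - Y_{ij}Y_{kl}$ over $l \neq j$ is zero, and so is its sum over $k \ne i$. Thus \eqref{eqn: drift} holds, and $K$ preserves degree.
\end{proof}

\begin{remark}
Tables with two rows carry more swap chains. Choose a uniform record from each of three fixed columns, and rotate their column labels. This is a two-sided shuffle, so it preserves degree. Two of the three records share a row, so the table changes by at most one swap. The transition probabilities are cubic.
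\end{remark}

\section{Further Directions} \label{sec: future}

\paragraph{The exact threshold.} For $m > 0$, Theorem \ref{thm: main} places the smallest range at which $\pi$ can fail to be stationary between $m/24$ and $2m+2$. The constants have not been optimized. The chains constructed for $m > 0$ are not claimed to be reversible, and we do not know whether reversible examples of range $O(m)$ exist for all margins.

\paragraph{Tables without slack.} For $m \le 0$, the distributions \eqref{eqn: family} are examples and not a classification. For $2 \times 2$ tables a classification at every range would be a form of Krall's problem. The case of a large table in which only one cell satisfies $\lambda_i + \mu_j \ge n$ may be more rigid.

\paragraph{Sparse and multi-way tables.} Theorem \ref{thm: structure} does not cover permutation matrices. The example in Remark \ref{remark: short} has very few rows, so the conclusion may still hold when there are many small rows and columns. Section 5.2 of \cite{simper} extends random transpositions to three-way tables. The proof of Lemma \ref{lem: divide} is specific to two-way tables, and it is open whether Theorem \ref{thm: main} has a three-way analog.

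\end{document}
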